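# Covert Capacity of the Massive MIMO AWGN Channel without Channel State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple antennas are known to multiply the number of bits that can be sent covertly. For large arrays, the known gains assume that the legitimate channel is known, although a covert signal may be far too weak to learn it. We remove this assumption. The receiver's channel is i.i.d. Rayleigh, constant over the block and unknown to both legitimate parties. The warden's channel is any matrix of bounded spectral norm, and he knows it exactly. For growing arrays of comparable strength, we determine the first-order number of covert nats under total variation and under both relative entropies. While the receiver has $N_b=o(n)$ antennas, where $n$ is the block length, this number is of order $\sqrt{nN_b}$ and the receiver's ignorance costs nothing. Once $N_b$ is of order $n$ or larger, it saturates at a positive rate. We characterize this capacity by a variational formula. For small covertness budgets we solve the formula in closed form, and one privately randomized beam is optimal. When the two receivers have matched antenna gains, which requires a much larger transmit array, we also find the tradeoff between rate and secret key. In that case, with no key, the full capacity is achieved if the receiver has a constant factor more antennas than the warden. Only a bounded number of bits can be sent if he has a constant factor fewer.

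## I. Introduction

Communication with low probability of detection (LPD) over the scalar AWGN channel obeys a square-root law: $n$ channel uses carry on the order of $\sqrt n$ covert bits [2]–[4]. Abdelaziz and Koksal [1] asked how far antennas alone can improve on this when the warden knows his channel, his noise level and the time of transmission. They obtained the scaling $N\sqrt{n/M}$, where $N$ and $M$ count the eigenmodes of the receiver and of the warden.

That result assumes channel state information (CSI) on the main channel. The assumption is harmless for fixed arrays but not for massive ones, because training must also be covert. The discussion in [1] suggests, without proof, that the covert rate tends to zero in the massive MIMO limit when the transmitter has no CSI. The keyless scheme of [1] carries only $\mathcal O(N/M)$ bits against a warden of bounded spectral norm, and the necessary key length is left open.

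Consider therefore a transmitter (Alice) and a receiver (Bob) with no CSI, facing the fully informed warden (Willie) of [1]. Let $K_n$ be the largest number of nats that can be sent reliably and covertly. Let $g_b$ and $g_w$ be the per-antenna gains of Bob and Willie. Their relative strength turns out to be measured by
$$\rho=\lim \frac{N_bg_b^2}{Mg_w^2}.$$
Table I summarizes our findings for $N_b,M\to\infty$ and $0<\rho<\infty$. There $\sigma=\sqrt{2\delta}$ if the total relative entropy is limited to $\delta$. Matched gains are defined in Section VI.

**Table I. Summary of results**

| Result | Arrays | Shared secret | $K_n$ to first order |
|---|---|---|---|
| Theorem 1 | $n/N_b$ has a finite limit | Unlimited | $nC(\delta)$, with $C(\delta)>0$ |
| Theorem 2 | $N_b=o(n)$ | Unlimited | $\sigma\sqrt{\rho nN_b}$ |
| Theorem 3 | $N_b=n$, $\rho=1$, $\sigma^2\le 3/4$ | Unlimited | $n[a-\log(1+a)]$, with $a=\sqrt{1-e^{-\sigma^2}}$ |
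| Theorem 4 | As in Theorem 1, matched gains, $M/N_b\to\omega<1$ | None | $nC(\delta)$ |
| Theorem 4 | As in Theorem 1, matched gains, $M/N_b\to\omega>1$ | $nR_K$ nats | $n\min\{C(\delta),R_K/(\omega-1)\}$ |

Three contributions lie behind the table.

- We give a signaling scheme in which Alice draws a few beams at random and reveals them to nobody. Willie then faces a spiked covariance problem although he knows his channel.
- We prove converses for all codes, including stochastic encoders and codewords of arbitrary rank.
- We bound the key length by a test in which Willie runs Bob's decoder on overlapping subarrays.

**Related Work.** For fixed arrays, Wang and Bloch [6] found the square-root constant under total variation. Liu et al. [7] treated quasi-static fading with a norm-bounded warden, with and without CSI, also for fixed arrays. Scalar noncoherent fast fading was studied in [8]. The rate is zero in all of these. Positive rates are known when Willie is unsure of his noise level [9] or is jammed [10]. The closest result is that of Bendary, Abdelaziz and Koksal [5]. They obtain positive rates from a known null space of Willie's channel, or by beamforming along a known channel to Bob.

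We borrow several tools. Isotropic unitary codewords come from [11], and random antenna weights were used against eavesdroppers in [12]. The spike threshold is that of Baik, Ben Arous and Péché (BBP) [13]. The likelihood ratio below it was found in [14], [15] for proportional dimensions. We need it for arbitrary aspect ratios and prove it by an argument in the style of [21]. Bob's information density is computed from spherical integrals [16], [17], and its rank-one value corresponds to the formula for low-rank matrix estimation [22]. The use of resolvability to save key follows [3].

## II. System Model and Problem Statement

Logarithms are natural, $\|\cdot\|$ is the operator norm, and $\langle \mathbf A,\mathbf B\rangle=2\,\mathrm{Re\,tr}(\mathbf A^\dagger\mathbf B)$. A *standard* matrix has i.i.d. $\mathcal{CN}(0,1)$ entries. A *Haar* matrix is uniform among matrices of its size with orthonormal columns. We write $\Phi$ for the normal distribution function and $\varphi(x)=x-\log(1+x)$.

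### A. Communication Model

Alice, Bob and Willie have $N_a$, $N_b$ and $N_w$ antennas. Alice sends $\mathbf X\in\mathbb C^{n\times N_a}$, one row per channel use. Bob and Willie receive
$$\mathbf Y=\mathbf X\mathbf H_b+\mathbf E_b,\qquad \mathbf Z=\mathbf X\mathbf H_w+\mathbf E_w,$$
where the noises are independent and standard. The entries of $\mathbf H_b$ are i.i.d. $\mathcal{CN}(0,g_b)$ and unknown to Alice and Bob. Willie knows $\mathbf H_w$, which may be any member of
$$\mathcal S_w=\{\mathbf H_w\in\mathbb C^{N_a\times N_w}:\|\mathbf H_w\|^2\le\gamma_w\}.$$
Define
$$M=\min\{N_a,N_w\},\quad g_w=\frac{\gamma_w}{N_a},\quad \tau=\frac{g_b}{g_w}\sqrt{\frac nM},\quad \rho_n=\frac{N_b\tau^2}{n}=\frac{N_bg_b^2}{Mg_w^2}.$$
All parameters may depend on $n$. **Throughout, $M\to\infty$ and $N_b\to\infty$.** We impose no power constraint. Our codes use average power $\mathcal O(1/(g_w\sqrt{nM}))$.

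### B. Problem Statement

The message is uniform on $\mathcal M$. Alice encodes it using private randomness and an independent key shared with Bob. Willie knows the code but not the key. His observation has law $\mathbb P_0$ when Alice is silent and $\mathbb P_1$ when she uses the code.

The LPD metric $d(\mathbb P_1)$ is any one of the total variation distance, $\mathcal D(\mathbb P_1\|\mathbb P_0)$ and $\mathcal D(\mathbb P_0\|\mathbb P_1)$. The last is the metric of [1]. Fix $\delta>0$, with $\delta<1$ for total variation. Let $\sigma>0$ be such that $\mathcal N(\sigma,1)$ is at distance $\delta$ from $\mathcal N(0,1)$. Thus $\sigma=2\Phi^{-1}(\frac{1+\delta}2)$ for total variation and $\sigma=\sqrt{2\delta}$ otherwise.

Let $K_n(\delta,\epsilon)$ be the largest $\log|\mathcal M|$ among codes with $d(\mathbb P_1)\le\delta$ for every $\mathbf H_w\in\mathcal S_w$ and with error probability at most $\epsilon$. The error is averaged over all randomness, including $\mathbf H_b$. We write $K_n\simeq Cs_n$ if the lower and upper limits of $K_n(\delta,\epsilon)/s_n$ both tend to $C$ as $\epsilon\downarrow0$. The key is unlimited until Section VI.

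The three metrics can be handled together. With $L=d\mathbb P_1/d\mathbb P_0$, Willie's Bayes risk is
$$\mathcal B_t(\mathbb P_1)=\min_{\rm tests}\,[\Pr(\text{miss})+t\Pr(\text{false alarm})]=\mathbb E_0\min\{L,t\}.$$
Taylor's formula gives
$$d(\mathbb P_1)=\int_0^\infty[\min\{1,t\}-\mathcal B_t(\mathbb P_1)]\,\nu(dt),$$
where $\nu$ is, respectively, the unit mass at $1$, $dt/t$ or $dt/t^2$. The integrand is nonnegative, so Fatou's lemma yields
$$\limsup_n\mathcal B_t(\mathbb P^{(n)})\le\mathcal B_t(\mathbb P)\ \text{ for all }t\quad\Longrightarrow\quad\liminf_n d(\mathbb P^{(n)})\ge d(\mathbb P).\tag{1}$$
Likewise, a test whose two error probabilities vanish contradicts $d\le\delta$.

## III. Motivating Example

Suppose that all arrays have $N$ antennas, the gains are fixed, and Alice transmits isotropically. Covertness limits the SNR per receive antenna to order $1/\sqrt{nN}$. Over the whole block, each of Bob's antennas collects energy of order $\sqrt{n/N}$ and has $N$ coefficients to learn. Estimating $\mathbf H_b$ accurately is therefore possible only for $N\ll n^{1/3}$.

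A single fixed beam leaves one coefficient per antenna, but Willie's channel may be aligned with it. Alice can avoid both difficulties by sending
$$\mathbf X=\gamma_w^{-1/2}(n/M)^{1/4}\,\mathbf U\,\mathrm{diag}(\theta)^{1/2}\,\mathbf B.\tag{2}$$
Here $\theta=(\theta_1,\dots,\theta_r)$ lists the beam energies, and the $n\times r$ Haar matrix $\mathbf U$ is the codeword. The standard $r\times N_a$ matrix $\mathbf B$ holds the beams and is drawn privately. Bob does not need $\mathbf B$, since he does not know $\mathbf H_b$ anyway. In this normalization Willie's BBP threshold is $\theta_i=1$.

## IV. Covert Capacity with Secret Codebook

### A. Basic Foundation

The *spectrum* of an arbitrary input $\mathbf X$ is
$$\theta_i(\mathbf X)=g_w\sqrt{M/n}\;\lambda_i(\mathbf X^\dagger\mathbf X),$$
in nonincreasing order. Let $\Theta$ be the set of finite nonincreasing lists with entries in $(0,1)$, padded with zeros when needed. It includes the empty list $0$.

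The *spiked model* with $N$ antennas and spikes $e=(e_1,\dots,e_r)$ is
$$\mathbf Z=\mathbf U\,\mathrm{diag}(e)^{1/2}\mathbf G+\mathbf E\in\mathbb C^{n\times N},$$
where $\mathbf U$ is Haar with columns $\mathbf u_i$, and $\mathbf G,\mathbf E$ are standard. Given $\mathbf U$, its likelihood ratio against noise is
$$\ell(\mathbf U,\mathbf Z)=\exp\sum_i\Big[\frac{e_i}{1+e_i}\|\mathbf u_i^\dagger\mathbf Z\|^2-N\log(1+e_i)\Big].$$
Under the model,
$$\log\ell=\sum_i[e_i\chi_i-N\log(1+e_i)],\tag{3}$$
with independent $\chi_i\sim\mathrm{Gamma}(N,1)$. This has mean $N\sum\varphi(e_i)$ and variance $N\sum e_i^2$. The unconditional likelihood ratio $L(\mathbf Z)=\mathbb E_{\mathbf U}\ell(\mathbf U,\mathbf Z)$ is convex, and is invariant under left and right unitary multiplication.

We write $\ell^w_\theta,L^w_\theta,\mathbb P^w_\theta$ for the ratios and the law when $N=M$ and $e=\theta\sqrt{n/M}$. We write $\ell^b_\theta,L^b_\theta,\mathbb P^b_\theta$ when $N=N_b$ and $e=\tau\theta$.

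Willie's problem has the following limit. Put $p_k(\theta)=\sum_i\theta_i^k$. He observes independent Gaussian variables $\xi_1,\xi_2,\dots$ of unit variance. Their means are $0$ under silence and $p_k(\theta)/\sqrt k$ under $\theta$. The likelihood ratio is
$$\Lambda_\theta=\exp\Big(\sum_k\frac{p_k(\theta)}{\sqrt k}\xi_k-\frac{\kappa(\theta,\theta)}2\Big),$$
where
$$\kappa(\theta,\theta')=\sum_k\frac{p_k(\theta)p_k(\theta')}k=-\sum_{i,j}\log(1-\theta_i\theta_j').$$
For a finitely supported measure $\mu$ on $\Theta$, set $\Lambda_\mu=\sum\mu(\theta)\Lambda_\theta$, and define $L^w_\mu$ and $\mathbb P^w_\mu$ similarly. If $\mu$ is a probability measure, $d(\mu)$ and $\mathcal B_t(\mu)$ refer to the likelihood ratio $\Lambda_\mu$.

**Lemma 1.** *Under $\mathbb P_0$, the family $(L^w_\theta)_{\theta\in\Theta}$ converges to $(\Lambda_\theta)_{\theta\in\Theta}$ in finite-dimensional distributions. If $\mu$ is a finitely supported probability measure with $\mu(0)>0$, then $\limsup d(\mathbb P^w_\mu)\le d(\mu)$.*

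*Proof.* See Appendix A. ∎

The next lemma compares arbitrary inputs with the spiked model.

**Lemma 2.** *Let $\mathbf Z=\sqrt{\gamma_w}\,\mathbf X\mathbf V+\mathbf E$, with $\mathbf V$ Haar of size $N_a\times M$.*

*(a) Fix $q\in\Theta$ and $h>0$. Let $\mathcal A_n$ be closed, convex and invariant under left and right unitary multiplication. Then $\Pr(\mathbf Z\in\mathcal A_n)\le\mathbb P^w_q(\mathcal A_n)+o(1)$, uniformly over $\mathbf X$ with $\theta_i(\mathbf X)\ge q_i+h$ whenever $q_i>0$.*

*(b) Let $\mathcal E=(\|\mathbf Z\|_F^2-nM)/\sqrt{nM}$. For fixed $x$ and $s>0$, we have $\Pr(\mathcal E\le x)\le\Phi(x-s)+o(1)$, uniformly over $\mathbf X$ with $\sum_i\theta_i(\mathbf X)\ge s$.*

*Proof.* See Appendix B. ∎

### B. Large Arrays

We call the arrays *large* if
$$\sqrt{n/N_b}\to b\in[0,\infty),\qquad\rho_n\to\rho\in(0,\infty).\tag{4}$$
Let $\psi_b(y)=\int_0^y\frac{x\,dx}{1+bx}$. This equals $\varphi(by)/b^2$ for $b>0$ and $y^2/2$ for $b=0$. Define
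$$j_b(y)=\begin{cases}\psi_b(y),&0\le y\le1,\\[1mm] \psi_b(1/y)+\log\dfrac{y(y+b)}{1+by},&y>1,\end{cases}\qquad F(\theta)=\sum_ij_b(\sqrt\rho\,\theta_i).$$
The function $j_b$ is continuous and increasing; for $y>1$ its derivative is $\frac{1-y^{-2}}{y+b}+\frac1{y(1+by)}$. The change of formula at $y=1$ is Bob's own BBP transition.

**Lemma 3.** *Assume (4) and fix $\theta\in\Theta$. Let $\mathbf Y=\mathbf U\,\mathrm{diag}(\tau\theta)^{1/2}\mathbf T\mathbf G+\mathbf E$ have $N_b$ columns, where the $r\times r$ matrix $\mathbf T$ is independent of the rest and tends to $\mathbf I$ in probability. Then, in probability,*
$$\frac1n\log\ell^b_\theta(\mathbf U,\mathbf Y)\to\sum_i\psi_b(\sqrt\rho\,\theta_i),\qquad\frac1n\log L^b_\theta(\mathbf Y)\to\sum_i\psi_b(\sqrt\rho\,\theta_i)-F(\theta).$$

*Proof.* See Appendix C. ∎

**Theorem 1 (Covert capacity without CSI).** *Under (4), for each of the three metrics, $K_n\simeq C(\delta)\,n$, where*
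$$C(\delta)=\lim_{\epsilon\downarrow0}\ \sup\big\{R:\ d(\mu)\le\delta\ \text{ and }\ \mu\{F<R\}\le\epsilon\ \text{ for some }\mu\big\}\tag{5}$$
*and $\mu$ ranges over finitely supported probability measures on $\Theta$.*

*Proof.* See Appendix D. ∎

Thus a number of beams that does not grow with $n$ approaches capacity, however many antennas Alice has. Isotropic signaling, the usual choice without CSI, has rate zero here. Indeed $F(\theta)\to0$ when a bounded total energy is spread evenly over more and more beams.

### C. Moderate Arrays

**Theorem 2.** *If $\tau\to\infty$ and $N_b\tau=\mathcal O(n)$, then for each of the three metrics*
$$K_n\simeq\sigma N_b\tau=\sigma\,\frac{\mathbb E\,\mathrm{tr}(\mathbf H_b^\dagger\mathbf H_b)}{\gamma_w}\sqrt{\frac nM}.$$
*The same holds if Bob, but not Alice, knows $\mathbf H_b$.*

*Proof.* See Appendix E. ∎

When $\rho_n\to\rho\in(0,\infty)$, the hypothesis reduces to $N_b=o(n)$ and the conclusion is $K_n\simeq\sigma\sqrt{\rho nN_b}$. The scaling of [1] therefore survives without any CSI, far beyond the range $N\ll n^{1/3}$ of Section III.

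## V. Unit Rank Signaling

We now evaluate (5). Put $a_r=\sqrt{1-e^{-\sigma^2/r^2}}$ and $a=a_1$.

**Theorem 3.** *For all $b\ge0$, $\rho>0$ and admissible $\delta$,*
$$0<\sup_{r\ge1}\ r\,j_b(\sqrt\rho\,a_r)\le C(\delta)\le\frac{\rho\sigma^2}2.$$
*Suppose in addition that*
$$\rho a^2<1\qquad\text{and}\qquad\frac{e^{\sigma^2}-1}{\sigma^2}<1+\frac1{1+b\sqrt\rho\,a}.\tag{6}$$
*Then one beam is optimal, and*
$$C(\delta)=\psi_b\Big(\sqrt{\rho\,(1-e^{-\sigma^2})}\Big).$$

*Proof.* See Appendix F. ∎

Condition (6) holds for all sufficiently small $\delta$. Under either relative entropy it follows that $C(\delta)\sim\rho\delta$ as $\delta\to0$. A budget of $\delta$ nats for the *whole block* thus buys about $\rho\delta$ nats *per channel use*.

If $\rho\le1$ and $b\le1$, then (6) holds whenever $\sigma^2\le3/4$. This covers relative entropy up to $3/8$ and total variation up to $1/3$.

**Remark 1.** One beam is not always enough. Since $j_b$ grows logarithmically, $2j_b(\sqrt\rho\,a_2)>j_b(\sqrt\rho\,a_1)$ for large $\rho$.

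## VI. Covert Capacity with Limited or No Shared Secret

We next isolate the contest in numbers of antennas. Call the gains *matched* if
$$g_w/g_b\to1\qquad\text{and}\qquad\Pr(\|\mathbf H_b\|^2\le\gamma_w)\to1.$$
This holds, for example, when $N_a/\max\{N_b,N_w\}\to\infty$ and
$$\gamma_w=g_b\big(\sqrt{N_a}+2\sqrt{\max\{N_b,N_w\}}\big)^2.$$
In that example, a Rayleigh channel with Bob's gain lies in $\mathcal S_w$ with probability tending to one. Under (4) and matched gains, $M/N_b\to\omega=1/\rho$.

Let the key take values in a set $\mathcal K$ with $|\mathcal K|\le e^{nR_K}$. The case $R_K=0$ means no shared secret at all.

**Theorem 4.** *Assume (4) and matched gains. For each of the three metrics:*

1. *If $\omega<1$, then $K_n\simeq C(\delta)\,n$ for every $R_K\ge0$.*
2. *If $\omega=1$, then $K_n\simeq C(\delta)\,n$ for every $R_K>0$.*
3. *If $\omega>1$, then $K_n\simeq\min\{C(\delta),\,R_K/(\omega-1)\}\,n$. With no key, $K_n(\delta,\epsilon)=\mathcal O(1)$ for all sufficiently small $\epsilon$.*

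*Proof.* See Appendix G. ∎

**Example 1.** Take matched gains, $N_w=n$ and a relative entropy budget $\delta=0.02$, so that Willie's error probabilities sum to at least $0.9$. If $N_b=2n$, the capacity is $2\varphi(a)\approx0.0347$ nats per channel use, and no key is needed. If $N_b=n/2$, it is $\varphi(a)/2\approx0.0087$, and each message nat costs one nat of key.

## VII. Discussion

**Impact of CSI.** For receivers of comparable strength, $K_n$ is of order $\sqrt{n\min\{N_b,n\}}$. Bob's ignorance costs nothing for $N_b=o(n)$. Beyond that range the rate stays below $\rho\sigma^2/2$, however large both arrays become.

**Scope of the model.** With comparable receivers, a positive rate requires $N_b$ of order at least $n$. We have also assumed that Bob's fading is i.i.d. and that both channels are constant over the block.

**Remaining questions.** We have not solved (5) in closed form outside (6). The key tradeoff for unmatched gains is not determined here, nor is the tie $\omega=1$ with no key.

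## VIII. Summary and Conclusions

For Rayleigh fading at Bob and a norm-bounded warden of comparable strength, sufficiently large arrays overcome the square-root law even when only the warden has CSI. Capacity is approached by a few private random beams kept below the warden's BBP threshold. With matched gains, the keyless throughput jumps from bounded to linear in $n$ as the limiting ratio $N_b/M$ crosses one.

## Appendix A: Proof of Lemma 1

**Two inequalities.** A standard $n\times r$ matrix $\boldsymbol\Gamma$ factors as $\mathbf U(\boldsymbol\Gamma^\dagger\boldsymbol\Gamma)^{1/2}$, with independent factors and $\mathbf U$ Haar. By symmetry $\mathbb E(\boldsymbol\Gamma^\dagger\boldsymbol\Gamma)^{1/2}=c_n\mathbf I$, and $c_n^2/n\to1$ for fixed $r$. Since $\mathbb Ee^{\langle\mathbf A,\boldsymbol\Gamma\rangle}=e^{\|\mathbf A\|_F^2}$, Jensen's inequality gives
$$\mathbb Ee^{\langle\mathbf A,\mathbf U\rangle}\le e^{\|\mathbf A\|_F^2/c_n^2}.\tag{7}$$
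A random signal $\mathbf S$ in standard noise has likelihood ratio $L=\mathbb E_{\mathbf S}e^{\langle\mathbf S,\mathbf Z\rangle-\|\mathbf S\|_F^2}$. Hence $\mathbb E_0L^2=\mathbb Ee^{\langle\mathbf S,\mathbf S'\rangle}$, where $\mathbf S'$ is an independent copy. For $\mathbf S=\mathbf U\mathbf C$ with $\mathbf C$ fixed, (7) yields
$$\mathbb E_0L\log L\le\log\mathbb E_0L^2\le\|\mathbf C\mathbf C^\dagger\|_F^2/c_n^2.\tag{8}$$

**Polynomial part.** Let $\mathbf S=\mathbf U\mathbf D^{1/2}\mathbf G$, with $\mathbf D=\mathrm{diag}(e)$ and $e=\theta\sqrt{n/M}$. Let $L^{[k]}_\theta$ be the coefficient of $z^{2k}$ in the formal series $\mathbb E_{\mathbf S}\exp(z\langle\mathbf S,\mathbf Z\rangle-z^2\|\mathbf S\|_F^2)$. Odd coefficients vanish by symmetry.

Take independent signals $\mathbf S_l$ with lists $\theta^l$. Comparing coefficients in
$$\mathbb E_0\prod_l e^{z_l\langle\mathbf S_l,\mathbf Z\rangle-z_l^2\|\mathbf S_l\|_F^2}=\exp\sum_{l<m}z_lz_m\langle\mathbf S_l,\mathbf S_m\rangle\tag{9}$$
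expresses each joint moment of the $L^{[k]}_{\theta^l}$ as the mean of a fixed polynomial in the overlaps
$$\langle\mathbf S_l,\mathbf S_m\rangle=2\,\mathrm{Re}\sum_{i,j}\sqrt{\theta^l_i\theta^m_j}\;(\sqrt n\,\mathbf U_l^\dagger\mathbf U_m)_{ij}\,(\mathbf G_m\mathbf G_l^\dagger/\sqrt M)_{ji}.$$
By the factorization above and the central limit theorem, the matrix entries here converge jointly, over all $l<m$, to independent $\mathcal{CN}(0,1)$ variables. Their moments of every order are bounded.

For two such independent variables $g,g'$ we have $\mathbb Ee^{2x\mathrm{Re}(gg')}=(1-x^2)^{-1}$. So the mean of (9) converges coefficientwise to
$$\exp\sum_{l<m}\kappa(z_l^2\theta^l,z_m^2\theta^m)=\mathbb E\prod_l\Lambda_{z_l^2\theta^l}.$$
Thus all joint moments of the $L^{[k]}_\theta$ converge to those of the $\Lambda_\theta^{[k]}$, the coefficients of $y^k$ in $\Lambda_{y\theta}$.

Now $\Lambda^{[k]}_\theta$ equals $p_k(\theta)\xi_k/\sqrt k$ plus a polynomial in $\xi_1,\dots,\xi_{k-1}$. Fix $\theta^\circ\ne0$ and solve recursively for $\xi_k$ as a polynomial in $\Lambda^{[1]}_{\theta^\circ},\dots,\Lambda^{[k]}_{\theta^\circ}$. Let $\xi_{n,k}$ be the same polynomial in $L^{[1]}_{\theta^\circ},\dots,L^{[k]}_{\theta^\circ}$.

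The $\xi_{n,k}$ have independent Gaussian limiting moments, so they converge jointly in law to the $\xi_k$. Moment convergence also gives
$$\mathbb E_0\big(L^{[k]}_\theta-\Lambda_\theta^{[k]}(\xi_{n,1},\dots,\xi_{n,k})\big)^2\to0.$$
Hence the $L_\theta^{[k]}$ converge jointly in law to the $\Lambda^{[k]}_\theta$.

**Remainder.** Call $\mathbf S$ good if $\|\mathbf G\mathbf G^\dagger\|\le M+M^{3/4}$. The probability $p$ that it is bad decays faster than any power of $M$. Let $\tilde L_\theta$ be the contribution of good signals to $L^w_\theta$, so that $\mathbb E_0|L^w_\theta-\tilde L_\theta|=p$.

To bound $\mathbb E_0\tilde L_\theta^2$, fix a good $\mathbf S'$ and drop the restriction on $\mathbf S$. Apply (7) to $\mathbf U$, then integrate over $\mathbf G$:
$$\mathbb E_{\mathbf S}e^{\langle\mathbf S,\mathbf S'\rangle}\le\mathbb E_{\mathbf G}e^{\|\mathbf S'\mathbf G^\dagger\mathbf D^{1/2}\|_F^2/c_n^2}=\prod_j\det(\mathbf I-e_j\mathbf S'^\dagger\mathbf S'/c_n^2)^{-1}.$$
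The $i$th eigenvalue of $\mathbf S'^\dagger\mathbf S'$ is at most $(M+M^{3/4})e_i$, and $Me_ie_j=n\theta_i\theta_j$. Therefore
$$\limsup\mathbb E_0\tilde L_\theta^2\le e^{\kappa(\theta,\theta)}=\mathbb E\Lambda_\theta^2.$$

By (9), the $L_\theta^{[k]}$ are orthogonal, and
$$\mathbb E_0\tilde L_\theta L_\theta^{[k]}=\frac{\mathbb E[\mathbf 1_{\mathbf S\text{ good}}\langle\mathbf S,\mathbf S'\rangle^{2k}]}{(2k)!}=\mathbb E_0(L^{[k]}_\theta)^2+o(1).$$
Consequently
$$\limsup_n\mathbb E_0\Big(\tilde L_\theta-\sum_{k\le K}L_\theta^{[k]}\Big)^2\le\mathbb E\Lambda_\theta^2-\sum_{k\le K}\mathbb E(\Lambda_\theta^{[k]})^2.$$
The $\Lambda_\theta^{[k]}$ are orthogonal and sum to $\Lambda_\theta$ in $L^2$, because $\theta_1<1$. So the right side vanishes as $K\to\infty$. This proves the first claim.

**Convergence of the metric.** For total variation, $\min\{L,1\}$ is bounded and continuous. For $\mathcal D(\mathbb P_0\|\mathbb P_1)$, the variable $\log L^w_\mu$ is uniformly integrable, since $L_\mu^w\ge\mu(0)$ and $\mathbb E_0L^w_\mu=1$.

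For $\mathcal D(\mathbb P_1\|\mathbb P_0)$, let $p$ now be the probability of a bad signal under the mixture. Convexity and (8) give
$$\mathbb E_0L^w_\mu\log L^w_\mu\le\mathbb E_0\tilde L_\mu\log\frac{\tilde L_\mu}{1-p}+\mathcal O\big(M^{-1}\mathbb E[\mathbf 1_{\rm bad}\|\mathbf G\mathbf G^\dagger\|^2]\big).$$
The first term converges to $d(\mu)$ because $\tilde L_\mu$ is bounded in $L^2$. The second is $\mathcal O(M\sqrt p)\to0$. ∎

## Appendix B: Proof of Lemma 2

Let $\mathbf S=\sqrt{\gamma_w}\mathbf X\mathbf V$, and let $\mathbf v_i$ be the right singular vectors of $\mathbf X$. By the second moments of a Haar projection, $(N_a/M)\,\mathbf v_i^\dagger\mathbf V\mathbf V^\dagger\mathbf v_j$ has mean $\mathbf 1_{i=j}$ and variance at most $1/M$.

(a) Let $q$ have $r$ nonzero entries. Compress $\mathbf S$ to the top $r$ left singular vectors of $\mathbf X$. This shows that, for $i\le r$, its $i$th squared singular value is at least $(1-o_P(1))\,\theta_i(\mathbf X)\sqrt{nM}$, uniformly in $\mathbf X$.

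The signal in $\mathbb P^w_q$ has squared singular values $(1+o_P(1))\,q_i\sqrt{nM}$. With probability tending to one, they are all dominated by those of $\mathbf S$.

The function $\mathbf S\mapsto\Pr(\mathbf S+\mathbf E\in\mathcal A_n)$ is log-concave by Prékopa's theorem, and depends only on the singular values. On real diagonal matrices it is even in each entry. It is therefore nonincreasing in each singular value, and (a) follows.

(b) The variable $\|\mathbf S\|_F^2/\sqrt{nM}$ has mean $\sum\theta_i(\mathbf X)$ and relative standard deviation at most $M^{-1/2}$. Given $\mathbf S$, the probability of $\{\mathcal E\le x\}$ is a nonincreasing function of $\|\mathbf S\|_F$. When $\|\mathbf S\|_F^2=s'\sqrt{nM}$, the central limit theorem gives $\mathcal E\Rightarrow\mathcal N(s',1)$. Let $s'\uparrow s$. ∎

## Appendix C: Proof of Lemma 3

Put $N=N_b$, $e_i=\tau\theta_i$ and $y_i=\sqrt\rho\,\theta_i$, so that $e_i\sqrt{N/n}\to y_i$. We have $\|\mathbf u_i^\dagger\mathbf Y\|^2=(1+e_i(\mathbf T\mathbf T^\dagger)_{ii})\chi_i$ with $\chi_i\sim\mathrm{Gamma}(N,1)$. Hence
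$$\log\ell_\theta^b=\sum_i\Big[e_i\chi_i-N\log(1+e_i)+o_P(1)\frac{e_i^2\chi_i}{1+e_i}\Big].\tag{10}$$
Since $Ne_i^2=\mathcal O(n)$ and $N\varphi(e_i)/n\to\psi_b(y_i)$, the first limit follows.

For the second, let $\mathbf A=(\mathbf Y\mathbf Y^\dagger-N\mathbf I)/\sqrt{nN}$. We use two known results.

*Spectrum of $\mathbf A$.* In probability, $\|\mathbf A\|$ stays bounded and the empirical spectral law converges. The limit has right edge $2+b$, and its Cauchy transform $\mathcal G$ on $[2+b,\infty)$ has inverse
$$k(x)=\frac1x+\frac{x}{1-bx},\qquad0<x\le\frac1{1+b}.$$
The $i$th largest eigenvalue tends to $\lambda_i=2+b$ if $y_i\le1$, and to $\lambda_i=y_i+1/y_i+b$ if $y_i>1$.

To match this with the literature, write
$$\mathbf A=\boldsymbol\Sigma^{1/2}\mathbf A_0\boldsymbol\Sigma^{1/2}+\sqrt{N/n}\,(\boldsymbol\Sigma-\mathbf I),$$
where $\boldsymbol\Sigma$ is the column covariance given $(\mathbf U,\mathbf T)$ and $\mathbf A_0$ is formed from pure noise. Replacing $\mathbf T$ by $\mathbf I$, and the normalized spikes by their limits, changes $\mathbf A$ by $o_P(1)$ in norm. For $b>0$, the statement is then the Marchenko–Pastur law together with [18]. For $b=0$, the matrix $\mathbf A_0$ has a semicircular limit with extreme eigenvalues tending to $\pm2$ [20]. Also $\mathbf A=\mathbf A_0+\mathbf U\mathrm{diag}(y)\mathbf U^\dagger+o_P(1)$, so [19, Thm. 2.1] applies.

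*Spherical integrals* [17, Prop. 1]. Let deterministic Hermitian matrices $\mathbf A$ have such limits, and let $s_1\ge\dots\ge s_r>0$. For the columns $\mathbf u_i'$ of a Haar matrix,
$$\frac1n\log\mathbb E\exp\Big(n\sum_is_i\mathbf u_i'^\dagger\mathbf A\mathbf u'_i\Big)\to\sum_i\int_0^{s_i}\Big(v_i(x)-\frac1x\Big)dx,$$
where $v_i(x)=k(x)$ for $x\le\mathcal G(\lambda_i)$ and $v_i(x)=\lambda_i$ otherwise. This is the formula of [17], written as the integral of its derivative. The left side is Lipschitz in $\mathbf A$ and in $s$. So the formula extends to eigenvalues at the edge and to convergent $s_i$. Passing to almost surely convergent subsequences extends it to our random $\mathbf A$.

Now $\frac1n\log L^b_\theta(\mathbf Y)$ is the left side with coefficients $\sqrt{N/n}\,\frac{e_i}{1+e_i}\to s_i=\frac{y_i}{1+by_i}$, minus
$$\sum_i\frac Nn\Big[\log(1+e_i)-\frac{e_i}{1+e_i}\Big]\to\sum_i\int_0^{s_i}\frac{x\,dx}{1-bx}.$$
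If $y_i\le1$, then $s_i\le\mathcal G(\lambda_i)$ and the two contributions cancel. If $y_i>1$, then $\mathcal G(\lambda_i)=1/(y_i+b)$, and their difference is
$$\int_{1/(y_i+b)}^{y_i/(1+by_i)}\Big(\lambda_i-\frac1x-\frac x{1-bx}\Big)dx=\psi_b(y_i)-\psi_b(1/y_i)-\log\frac{y_i(y_i+b)}{1+by_i}.$$
This equals $\psi_b(y_i)-j_b(y_i)$, as required. ∎

The last integrand is concave and vanishes at both endpoints. Hence
$$j_b(y)\le\psi_b(y)\le y^2/2.\tag{11}$$

## Appendix D: Proof of Theorem 1

**Achievability.** Fix $\epsilon>0$ and $R<C(\delta)$. Choose $\mu_0$ with $d(\mu_0)\le\delta$ and $\mu_0\{F<R\}\le\epsilon/4$. Let $\mu$ mix $\mu_0$ with the list $0$, giving the latter weight $\epsilon/4$. By convexity, $d(\mu)\le(1-\epsilon/4)\delta$.

The secret codebook consists of independent Haar matrices $\mathbf U(\theta,m)$, one for each message $m$ and each nonzero $\theta$ in the support of $\mu$. Alice privately draws $\theta\sim\mu$ and $\mathbf B$, and sends (2). She sends nothing if $\theta=0$.

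If $\mathbf H_w=\sqrt{\gamma_w}\mathbf V$, where $\mathbf V$ has $M$ orthonormal columns, then $\mathbf B\mathbf V$ is standard. Willie's law is then exactly $\mathbb P^w_\mu$. Every member of $\mathcal S_w$ has the form $\sqrt{\gamma_w}\mathbf V\mathbf C$ with $\|\mathbf C\|\le1$. Under both hypotheses, its output is obtained by the processing
$$\mathbf Z\mapsto\mathbf Z\mathbf C+\mathbf E'(\mathbf I-\mathbf C^\dagger\mathbf C)^{1/2},\tag{12}$$
with $\mathbf E'$ standard. By data processing and Lemma 1, the LPD constraint holds on all of $\mathcal S_w$ for large $n$.

Bob's output has the form in Lemma 3, with $\mathbf T=(\mathbf B\mathbf B^\dagger/N_a)^{1/2}\to\mathbf I$. He looks for the unique $m$ such that, for some $\theta$,
$$\ell^b_\theta(\mathbf U(\theta,m),\mathbf Y)>e^{\gamma}L^b_\theta(\mathbf Y).\tag{13}$$
A codeword of a wrong message is independent of $\mathbf Y$. By Markov's inequality it passes with probability at most $e^{-\gamma}$. Take $\gamma=n(R-\eta)$ and $|\mathcal M|=\lceil e^{n(R-2\eta)}\rceil$, with $\eta>0$ small. By Lemma 3, the true codeword passes with probability tending to one whenever $F(\theta)\ge R$. The error is at most $\epsilon/2+o(1)$.

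**Converse.** Suppose that along a subsequence there are covert codes with $\log|\mathcal M|\ge nR$ and vanishing error. It suffices to show that $R\le C(\delta)$. By convexity, the constraint $d\le\delta$ also holds for the Haar-averaged output of Lemma 2. We give Willie that output.

*Step 1: loud inputs.* For an integer $\alpha\ge3$, call $\mathbf X$ *$\alpha$-quiet* if $\theta_1(\mathbf X)\le1-1/\alpha$ and $\sum\theta_i(\mathbf X)\le\alpha$. Pass to a subsequence on which $c_\alpha=\lim\Pr(\mathbf X\text{ is }\alpha\text{-quiet})$ exists for all $\alpha$. Let $c=\lim_\alpha c_\alpha$.

Let the test $\mathcal T_\alpha$ raise an alarm if $L^w_{(1-2/\alpha)}>1$ or $\mathcal E>\alpha/2$. By Lemmas 1 and 2, its false alarm probability is at most $\eta_\alpha+o(1)$, where
$$\eta_\alpha=2\Phi\Big(-\tfrac12\sqrt{-\log(1-(1-2/\alpha)^2)}\Big)+\Phi(-\alpha/2).$$
The same bound holds for its miss probability on every input that is not $\alpha$-quiet. Since $\eta_\alpha\to0$, covertness forces $c>0$.

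*Step 2: labels.* Fix $\alpha$ and $h>0$. Give each $\alpha$-quiet input the label $q\in\Theta$ with
$$q_i=h\,(\lfloor\theta_i(\mathbf X)/h\rfloor-1)^+.$$
Then $0\le\theta_i-q_i\le2h$, and $\theta_i\ge q_i+h$ when $q_i>0$. The labels form a finite set that does not depend on $n$.

Along a further subsequence, let $\pi(q)$ be the limiting probability of label $q$. Add mass $c-c_\alpha$ at $q=0$. Then $\mu=\pi/c$ is a probability measure.

*Step 3: covertness of $\mu$.* Fix $t$ and $\alpha'>\alpha$. Willie raises an alarm if $\mathcal T_{\alpha'}$ does or if $L^w_\pi>t$. The set $\{L^w_\pi\le t\}$ meets the conditions of Lemma 2(a). Apply that lemma to each $\alpha$-quiet input with its label, and to the other $\alpha'$-quiet inputs with $q=0$. The Bayes risk is at most
$$\sum_q\pi(q)\,\mathbb P^w_q(L^w_\pi\le t)+t\,\mathbb P_0(L^w_\pi>t)+(1+t)\eta_{\alpha'}+o(1).$$
The first two terms add up to $\mathbb E_0\min\{L^w_\pi,t\}$. By Lemma 1, this tends to $\mathbb E\min\{\Lambda_\pi,t\}\le\mathcal B_t(\mu)$. Letting $\alpha'\to\infty$ and using (1) gives $d(\mu)\le\delta$.

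*Step 4: reliability.* For each key value the decoding sets are disjoint. So for any output law $\mathbb Q$,
$$\Pr\Big(\text{correct decoding},\ \log\frac{d\mathbb P_{\mathbf Y|\mathbf X}}{d\mathbb Q}\le\gamma\Big)\le\frac{e^\gamma}{|\mathcal M|}.\tag{14}$$
Fix $\mathbf X$ with label $q$. The columns of $\mathbf Y$ are i.i.d. Gaussian with covariance $\mathbf I+g_b\mathbf X\mathbf X^\dagger$, whose spikes are $\tau\theta_i(\mathbf X)$. By (3), the log-likelihood ratio against noise has variance at most $n\rho_n\alpha$. Since $\varphi'(x)\le x$, its mean is at most
$$N_b\sum_i\varphi(\tau q_i)+2n\rho_nh\alpha.$$

Also, $\mathbf Y$ is the sum of an independent term and a centered Gaussian matrix with spikes $\tau q$. The sets $\{L^b_q\le x\}$ are convex and symmetric. By Anderson's inequality, translating a centered Gaussian cannot increase the probability of such a set. So $L^b_q(\mathbf Y)$ is stochastically at least as large as under $\mathbb P^b_q$. Lemma 3 now gives
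$$\log\frac{d\mathbb P_{\mathbf Y|\mathbf X}}{d\mathbb P^b_q}\le n\,(F(q)+3\rho h\alpha)$$
with probability tending to one, uniformly over inputs with label $q$.

By (14), every label with $F(q)<R-3\rho h\alpha$ has limiting probability zero. Hence
$$\mu\{F<R-3\rho h\alpha\}\le1-c_\alpha/c.$$
Choosing $\alpha$ large and then $h$ small gives $R\le C(\delta)$. ∎

## Appendix E: Proof of Theorem 2

**Achievability.** Fix $\epsilon,\eta>0$ and $0<s<\sigma$. Let $\theta$ consist of $r$ entries equal to $s/r$. For large $r$,
$$\kappa(\theta,\theta)=-r^2\log(1-s^2/r^2)\le\sigma^2.$$
Use the code of Appendix D with $\mu_0$ concentrated on $\theta$. Its covertness proof did not use (4).

Condition on Alice drawing $\theta$. Since $\tau\to\infty$, (10) gives $\log\ell^b_\theta/(N_b\tau)\to s$ in probability. Put $\mathbf C=\sqrt{\tau s/r}\,\mathbf T\mathbf G$. The Donsker–Varadhan inequality, convexity and (8) give
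$$\mathbb E\log(1+L^b_\theta(\mathbf Y))\le\log2+\frac{\mathbb E\|\mathbf C\mathbf C^\dagger\|_F^2}{c_n^2}=\log2+(1+o(1))\frac{(sN_b\tau)^2}{rn}.$$
Recall that $N_b\tau=\mathcal O(n)$. If $r$ is large enough, Markov's inequality gives $\log L_\theta^b\le\eta N_b\tau$ with probability at least $1-\epsilon/4-o(1)$.

The decoder (13) with $\gamma=(s-2\eta)N_b\tau$ then supports $(s-3\eta)N_b\tau$ nats with error below $\epsilon$.

**Converse.** Give $\mathbf H_b$ to Bob. Suppose that $\log|\mathcal M|\ge s'N_b\tau$ with vanishing error along a subsequence, where $s'>s>\sigma$.

Bob's log-likelihood ratio against noise is $\|\mathbf X\mathbf H_b\|_F^2+\langle\mathbf X\mathbf H_b,\mathbf E_b\rangle$. If $\sum\theta_i(\mathbf X)\le s$, its mean is at most $sN_b\tau$. Its variance is at most $s^2N_b\tau^2+2sN_b\tau=o((N_b\tau)^2)$. By (14), such inputs have vanishing probability.

By Lemma 2(b), thresholding $\mathcal E$ then achieves asymptotically at most the Bayes risk of $\mathcal N(s,1)$, for every $t$. By (1), $s\le\sigma$, a contradiction. ∎

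## Appendix F: Proof of Theorem 3

**Achievability.** The list with $r$ entries $a_r$ has $\kappa(\theta,\theta)=\sigma^2$. Its point mass therefore has $d=\delta$, which gives the lower bound.

**Converse.** We use the following observation. Suppose that a unit-norm linear statistic of $(\xi_k)$ has mean at least $s>\sigma$ under every $\theta$ with $F(\theta)\ge R$. If $\mu\{F<R\}\le\epsilon$, thresholding it gives $\mathcal B_t(\mu)\le\mathcal B_t(\mathcal N(s,1))+\epsilon$. By (1), $d(\mu)>\delta$ once $\epsilon$ is small. Hence $C(\delta)\le R$.

By (11), $F(\theta)\le\rho\,p_1(\theta)^2/2$. The statistic $\xi_1$ then gives $C(\delta)\le\rho\sigma^2/2$.

Now assume (6). Put $f(x)=\psi_b(\sqrt\rho\,x)$ and $u(x)=-\log(1-ax)$. From $\log(1+y)\ge2y/(2+y)$ we get
$$\frac{xf'(x)}{f(x)}\ge1+\frac1{1+b\sqrt\rho\,x},$$
and the right side is nonincreasing in $x$. The ratio $xu'(x)/u(x)$ is increasing, because $u$ is a power series with nonnegative coefficients. At $x=a$ it equals $(e^{\sigma^2}-1)/\sigma^2$.

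By (6), for all $a'>a$ close enough to $a$, we have $\rho a'^2<1$ and $f/u$ is increasing on $(0,a']$.

Let $F(\theta)\ge f(a')$. If $\theta_1\ge a'$, then $\sum u(\theta_i)\ge u(a')$. Otherwise $F(\theta)=\sum f(\theta_i)$, and
$$\sum_iu(\theta_i)\ge\frac{u(a')}{f(a')}\sum_if(\theta_i)\ge u(a').$$
In both cases the unit-norm statistic $\sigma^{-1}\sum_ka^k\xi_k/\sqrt k$ has mean
$$\frac1\sigma\sum_iu(\theta_i)\ge\frac{u(a')}\sigma>\frac{u(a)}\sigma=\sigma.$$
So $C(\delta)\le f(a')$. Let $a'\downarrow a$. ∎

## Appendix G: Proof of Theorem 4

**Achievability.** Fix $0<R<C(\delta)$. If $\omega\ge1$, require also $(\omega-1)R<R_K$. Take $\mu$ from Appendix D. Scale each list with $F(\theta)\ge R$ down until $F(\theta)=R$, and replace the other lists by $0$.

This does not increase $d(\mu)$. Indeed, the optimal tests for the new mixture are increasing in every $\xi_k$, so they do at least as well against the old one.

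By (3), $\frac1n\mathbb E\log\ell^w_\theta$ converges to
$$I(\theta)=\omega\sum_i\psi_b(y_i),\qquad y_i=\sqrt\rho\,\theta_i<\omega^{-1/2}.$$
If $\omega\ge1$, then $I(\theta)=\omega F(\theta)=\omega R$ for each nonzero list.

If $\omega<1$, then $I(\theta)<R$, because $\omega\psi_b(y_i)<j_b(y_i)$ for every $i$. This is clear for $y_i\le1$. For $y_i>1$, since $\psi_b(y)/y^2$ is nonincreasing,
$$\omega\psi_b(y_i)\le\omega y_i^2\psi_b(1)<j_b(1)\le j_b(y_i).$$

Take $|\mathcal M|=\lceil e^{n(R-2\eta)}\rceil$ and a uniform key with $\lfloor e^{nR_K}\rfloor$ values. In all cases, for small $\eta$,
$$J:=|\mathcal M||\mathcal K|\ge e^{n(I(\theta)+2\eta)}$$
for every nonzero list in the support. Draw a public codebook $\mathcal C$ of independent Haar matrices $\mathbf U(\theta,m,k)$. Encode and decode as in Appendix D. Averaged over $\mathcal C$, the error given $\theta\ne0$ vanishes.

By (12), it suffices to consider $\mathbf H_w=\sqrt{\gamma_w}\mathbf V$. Because the beams are private, Willie's law $\mathbb P_{\mathcal C}$ does not depend on $\mathbf V$. For each $\theta\neq0$, Jensen's inequality over the unsent codewords, as in [23], gives
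$$\mathbb E_{\mathcal C}\mathcal D(\mathbb P_{\mathcal C,\theta}\|\mathbb P^w_\theta)\le\mathbb E\log\Big(1+\frac{\ell^w_\theta}{JL^w_\theta}\Big)\le\frac1s\,\mathbb E\Big(\frac{e^{n\eta}\ell^w_\theta}J\Big)^s+e^{-n\eta}$$
for $0<s\le1$, with expectations under the spiked model. Here we used $\log(1+xy)\le x^s/s+y$ and $\mathbb E[1/L^w_\theta]=1$.

The spikes $e_i=\theta_i\sqrt{n/M}$ are bounded. For small fixed $s$, (3) therefore gives
$$\mathbb E(\ell^w_\theta)^s=\prod_i\big[(1-se_i)(1+e_i)^s\big]^{-M}\le\exp\big(n[sI(\theta)+s^2p_2(\theta)+o(1)]\big).$$
The divergence bound thus vanishes for small $s$. By joint convexity, $\mathbb E_{\mathcal C}\mathcal D(\mathbb P_{\mathcal C}\|\mathbb P^w_\mu)\to0$.

It follows that $\mathbb E_{\mathcal C}\,d(\mathbb P_{\mathcal C})\le d(\mathbb P^w_\mu)+o(1)$ for each metric:

- For total variation, use Pinsker's inequality.
- For $\mathcal D(\mathbb P_0\|\mathbb P_1)$, use it together with the lower bound $\epsilon/4$ on both likelihood ratios.
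- For $\mathcal D(\mathbb P_1\|\mathbb P_0)$, use $\mathbb E_{\mathcal C}\mathcal D(\mathbb P_{\mathcal C}\|\mathbb P_0)=\mathbb E_{\mathcal C}\mathcal D(\mathbb P_{\mathcal C}\|\mathbb P^w_\mu)+\mathcal D(\mathbb P^w_\mu\|\mathbb P_0)$.

By Lemma 1 and Markov's inequality, $d(\mathbb P_{\mathcal C})\le\delta$ with probability at least $\epsilon/4-o(1)$. The error is below $\epsilon$ with probability tending to one. So some codebook has both properties.

**Converse.** Theorem 1 gives the bound $C(\delta)$. Let $\omega>1$, and fix integers $p,q$ with $1<p/q<\omega$. We show that no sequence of covert codes with vanishing error satisfies
$$|\mathcal M|^{p/q-1}/|\mathcal K|\to\infty.\tag{15}$$
Letting $p/q\uparrow\omega$ then bounds the rate by $R_K/(\omega-1)$. For $|\mathcal K|=1$, a diagonal argument over $\epsilon$ gives $K_n=\mathcal O(1)$.

Assume (15), and choose $A_n\to\infty$ so slowly that $A_n^{p/q}|\mathcal K||\mathcal M|^{1-p/q}\to0$. Let $D_{m,k}$ be Bob's decoding sets and $\mathbb Q_0$ his noise law. Call $(m,k)$ *small* if $\mathbb Q_0(D_{m,k})\le A_n/|\mathcal M|$. For each $k$, all but a fraction $1/A_n$ of the pairs are small.

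Give Willie the Haar-averaged output of Lemma 2. For large $n$ we have $N_b\le M$ and $pN_b\le qM$. He lays out $p$ consecutive blocks of $N_b$ columns cyclically around his $M$ columns, obtaining $\mathbf Z_1,\dots,\mathbf Z_p$. Each column lies in at most $q$ blocks.

The polar decomposition writes $\mathbf H_b$ as an $N_a\times N_b$ Haar matrix times the independent matrix $(\mathbf H_b^\dagger\mathbf H_b)^{1/2}$. For each block, Willie draws a fresh copy $\mathbf C_j$ of $(\mathbf H_b^\dagger\mathbf H_b/\gamma_w)^{1/2}$. If $\|\mathbf C_j\|\le1$, he forms $\mathbf Y_j$ from $\mathbf Z_j$ by (12). Otherwise he lets $\mathbf Y_j$ be fresh noise.

Under silence, $\mathbf Y_j\sim\mathbb Q_0$. Under transmission, the joint law of message, key and $\mathbf Y_j$ is within $o(1)$ of Bob's in total variation, because the gains are matched.

Willie raises an alarm if some small pair $(m,k)$ has $\mathbf Y_j\in D_{m,k}$ for all $j$. His miss probability is at most $1/A_n+o(1)$.

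For the false alarm, fix a small pair and put $f_j(\mathbf Z_j)=\Pr(\mathbf Y_j\in D_{m,k}\mid\mathbf Z_j)\in[0,1]$. Finner's inequality [24] states that $\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^q)^{1/q}$ for nonnegative functions of independent variables, provided each variable enters at most $q$ of them. The columns are independent under $\mathbb P_0$, and $f_j^q\le f_j$. Hence
$$\mathbb E_0\prod_{j=1}^pf_j\le\Big(\frac{A_n}{|\mathcal M|}\Big)^{p/q}.$$
Summing over at most $|\mathcal M||\mathcal K|$ pairs shows that the false alarm probability also vanishes. This contradicts $d\le\delta$. ∎
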